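\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\good}{\mathtt{g}}
\newcommand{\bad}{\mathtt{b}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Delay-Sensitive Communication over Gilbert-Elliott Channels: Queueing Behavior of the Best Feedback Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how short a queue of packets can be kept when the packets must cross a Gilbert-Elliott channel in order and the choice of code is unrestricted.
Packets are random bit strings of geometric length, both crossover probabilities lie in $(0,1/2)$, and feedback is noiseless.
The benchmark is a single-server queue whose work is the self-information of the packets and whose service is the information density of the channel.
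Over $T$ slots, and with high probability, no scheme that decodes correctly has a backlog more than $O(\log T)$ packets below that of this queue.
Full feedback comes within $O(\log T)$ of it.
One feedback bit every $N$ slots, the budget of block ARQ, comes within $O(N^2\log^3T)$.
For Poisson or Markov-modulated Poisson arrivals at a small gap $\delta$ to the capacity $C$, and an error rate $\eta\le\delta^4$, the minimum mean delay is $(\sigma^2+V)/(2C\delta)$ plus a remainder.
Here $\sigma^2$ is the variance rate of the traffic and $V$ is the channel dispersion.
The remainder is $O(\log(1/\eta))$ with full feedback and $O(N^2\log^3(N/\eta))$ with one bit every $N$ slots.
Plain ARQ, by contrast, needs block lengths much larger than $\delta^{-2}$.
\end{abstract}

\section{Introduction}

A packet sent over a wireless link is delayed for two reasons.
It waits behind earlier packets, and it waits until the destination has gathered enough evidence to decode it.
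Queueing theory describes the first effect once a service process is given.
Coding theory describes the second for a message that is sent in isolation.
On a noisy link the service process is itself a product of the code, and so neither theory says how small the total delay can be.
The divide between the two subjects is surveyed in~\cite{EH}.

One way across this divide is to fix a family of codes and analyze the resulting queue.
Hamidi-Sepehr, Pfister, and Chamberland~\cite{HPC}, extending work on erasure channels~\cite{PCPN}, do so for block codes with automatic repeat request (ARQ) over the Gilbert-Elliott channel.
Their packets have Poisson arrivals and geometric lengths, and one bit is fed back after every block.
They compute the queue distribution and optimize the block length and code rate numerically.
Their analysis charges a fixed header for control messages and lets a genie report undetected errors.
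Short-packet and variable-length codes are analyzed in a similar spirit in~\cite{Devassy}.
Another approach adopts an information quantity, such as an error exponent or a mutual information, as a model of service~\cite{TG,BG}.
Neither approach identifies the best queue over all codes.

Results that do cover all codes concern other criteria.
For a single message, the optimal length is known to second order for block codes over the Gilbert-Elliott channel~\cite{PPVge}.
Variable-length feedback codes over memoryless channels are also well understood~\cite{Burnashev,PPVfb,Yavas}.
For a steady stream of bits, Sahai~\cite{Sahai} bounds the exponent with which errors decay with delay, and he attains the bound for certain channels by a queueing argument.
Error exponents for causally arriving data are studied further in~\cite{Lalitha,GK}.
Gallager~\cite{Gallager} shows that the lengths and starting times of packets carry an information cost of their own.

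In this article, we keep the channel, the traffic, and the feedback budget of~\cite{HPC}, and we remove the restriction on the code.
There is no genie, and all framing information crosses the noisy channel.
Theorem~\ref{thm:path} shows that the best backlog follows one explicit queue along almost every sample path, up to a polylogarithmic number of packets.
This holds at every load.
Theorem~\ref{thm:delay} then gives the minimum mean delay near capacity, provided that the error rate is at most the fourth power of the gap to capacity.
Its leading term has the form of Kingman's heavy-traffic formula~\cite{Kingman}, with the channel dispersion as the variance of service.
On an erasure channel with full feedback, repeating each bit until it arrives makes such a formula natural.
To our knowledge, neither theorem was known for a channel with errors, even for the binary symmetric channel with full feedback.

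The difficulty can be seen informally.
A code that wastes $x$ bits in each block of $F$ slots shrinks the gap $\delta$ by $x/F$ and adds a delay of order $F$.
To preserve the constant in a delay of order $1/\delta$, it needs $F=o(1/\delta)$ and hence $x=o(1)$.
It cannot afford even one bit per block for a header, a checksum, or rounding.

With full feedback, we avoid this waste by combining Horstein's scheme~\cite{Horstein}, an instance of posterior matching~\cite{SF}, with arithmetic coding.
With one feedback bit per block, we run this combination on a small fraction of the slots.
The other slots carry random codes at a rate slightly \emph{above} what they can support.
The receiver resolves the remaining ambiguity through binary questions, and it feeds back its own odds for each answer.
The answers then cost no more than the information that was missing, up to a negligible rounding term.
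This builds on the iterative removal of residual uncertainty in~\cite{OW} and on interactive source coding with side information~\cite{YH}.
The converse adapts the standard change of measure of~\cite{VH,PPV}.

\section{Channel Model}

Time is divided into slots $n=1,2,\ldots$, and logarithms are in base two.
The channel state $U_n\in\{\good,\bad\}$ is a stationary Markov chain.
It moves from $\bad$ to $\good$ with probability $\alpha$ and from $\good$ to $\bad$ with probability $\beta$, where $0<\alpha,\beta<1$.
The output is $Y_n=X_n\oplus Z_n$.
Given the states, the noise bits $Z_n$ are independent and equal to one with probability $\varepsilon_{U_n}$, where $0<\varepsilon_\good\le\varepsilon_\bad<1/2$.

An \emph{informed} receiver observes $(Y_n,U_n)$, and an \emph{uninformed} receiver observes $Y_n$ alone.
All results cover both cases.
We write $p(\cdot)$ for probabilities of noise values, conditioned on the states if the receiver is informed.
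The accumulated information density is
\begin{equation*}
S_n=n+\log p(Z_1,\ldots,Z_n),\qquad S_0=0 .
\end{equation*}
It does not depend on the code.
Every conditional crossover probability lies in $[\varepsilon_\good,\varepsilon_\bad]$, so the increments of $S_n$ lie in $[1+\log\varepsilon_\good,1]$.
We put $\bar S_n=\max_{0\le k\le n}S_k$, and $h$ denotes the binary entropy function.

Constants, including those implied by $O(\cdot)$, may depend on the channel and on the packet-length parameter and modulating chain of Section~\ref{sec:traffic}.
They depend on nothing else.

\begin{lemma}\label{lem:channel}
There is a constant $\vartheta<1$ for which the following hold.

(a) Let $k\le t$.
Consider the probability $p$ of finitely many noise values after slot $t$, given finitely many noise values up to slot $t$.
Its logarithm changes by $O(\vartheta^{t-k})$ when the values up to slot $k$ are dropped from the conditioning.

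(b) We have $S_n=nC+M_n+O(1)$, where $C\ge1-h(\varepsilon_\bad)$ and $M_n$ is a martingale with bounded, stationary, ergodic increments of variance $V>0$.

The bounds hold uniformly for the channels obtained by keeping every $m$th slot, each with its own $C$ and $V$.
\end{lemma}
\begin{IEEEproof}
For an informed receiver, the change in (a) is zero.
Otherwise, let $\mathbf P$ be the state transition matrix.
The joint probability of the noise values has the form $\mathbf a^{\mathsf T}\mathbf M\mathbf b$.
The nonnegative vectors $\mathbf a$ and $\mathbf b$ account for the values up to $k$ and after $t$.
The matrix $\mathbf M$ is a product of $t-k+1$ copies of $\mathbf P$ separated by positive diagonal matrices.
Birkhoff's contraction coefficient is submultiplicative, is unchanged by diagonal scaling, and is less than one for $\mathbf P$~\cite[Ch.~3]{Seneta}.
Hence $\mathbf M$ agrees entrywise with a rank-one matrix up to a factor $1+O(\vartheta^{t-k})$, which gives (a).

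For (b), extend the channel to negative times and put $i_n=1+\log p(Z_n|Z_{n-1},Z_{n-2},\ldots)$.
By (a), this limit exists and $S_n=i_1+\cdots+i_n+O(1)$.
Let $C=\E[i_n]$, which is at least $1-h(\varepsilon_\bad)$.
Again by (a), $i_{n+j}$ is exponentially close to a function of the states and noise in its last $\lceil j/2\rceil$ slots.
Since the state chain mixes geometrically,
\begin{equation*}
g_n=\textstyle\sum_{j\ge1}\E\big[i_{n+j}-C\,\big|\,(U_k,Z_k)_{k\le n}\big]
\end{equation*}
is bounded.
The required increments are $i_n-C+g_n-g_{n-1}$; this is Gordin's decomposition~\cite{Gordin}.
If $V$ were zero, $S_n-nC$ would be bounded, whereas the all-ones noise string gives $S_n<0$.
Finally, replacing $\mathbf P$ by $\mathbf P^m$ does not worsen the contraction or mixing rates.
\end{IEEEproof}

The numbers $C$ and $V$ are the capacity~\cite{MB} and the dispersion~\cite{PPVge} of the channel.

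Given a horizon $T\ge2$, we write $L=\lceil\log T\rceil$.
We say that an event holds \emph{typically} if its probability is $1-O(T^{-2})$.
By Azuma's inequality and a union bound, typically
\begin{align}
|S_t-S_k-(t-k)C|&=O\big(\sqrt{(t-k)L}\big),\label{eq:conc}\\
S_t-S_k&\ge (t-k)C/2-aL\label{eq:growth}
\end{align}
for all $0\le k<t\le T$, where $a$ is a constant integer.

\section{Packets, Feedback, and Errors}
\label{sec:traffic}

Packets are drawn from an infinite sequence of independent and identically distributed strings.
A packet has length $\ell\ge1$ with probability $(1-\rho)^{\ell-1}\rho$, where $0<\rho<1$, and its bits are uniform.
The \emph{work} of a packet is its self-information,
\begin{equation*}
w=\ell-\log\big((1-\rho)^{\ell-1}\rho\big)\ge1 ,
\end{equation*}
whose mean is $H=(1+h(\rho))/\rho$.
Let $G_j=w_1+\cdots+w_j$ be the work of the first $j$ packets.

Let $P_n$ be the number of packets that arrive in slots $1,\ldots,n$, and let $A_n=G_{P_n}$ be their work.
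The counts, the packets, and the channel are mutually independent.
Unless stated otherwise, the counts are arbitrary.

For mean delay, we use \emph{Markov-modulated Poisson arrivals}.
A fixed stationary, irreducible, aperiodic, finite Markov chain selects in each slot a nonnegative multiplier of mean one.
Given this chain, the counts in different slots are independent and Poisson, with mean $\lambda$ times the multiplier.
A chain with one state gives Poisson arrivals.
We define
\begin{equation*}
\delta=C-\lambda H,\qquad \sigma^2=\lim_{n\to\infty}\operatorname{Var}(A_n)/n .
\end{equation*}

In each slot of a \emph{scheme}, new packets first reach the transmitter.
The transmitter chooses $X_n$ from the packets and feedback it has seen.
The receiver then makes its observation and delivers a possibly empty list of packets.
The two ends may share randomness that is independent of the traffic and the channel.
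The receiver is told neither the arrival times nor the packet lengths.

Under \emph{full feedback}, the transmitter learns each observation before the next slot.
Under \emph{$N$-slot feedback}, the receiver returns one noiseless bit at the end of slots $N,2N,3N,\ldots$.
This is the budget of ARQ with block length $N$, although the bit need not be an acknowledgment.

Over a finite horizon $T$, we call a run \emph{correct} if, for every $n\le T$, the list delivered so far is a prefix of the list of packets that have arrived.
The backlog $Q_n$ is then $P_n$ minus the number of packets delivered.

Over an infinite horizon, errors must be counted.
A scheme then also specifies how many packets depart from the head of the queue in each slot.
This rule may use the traffic, the shared randomness, and the observations so far, and $Q_n$ is the number of packets that remain.
The number of \emph{errors} in a slot is the least number of insertions and deletions that turn the delivered list into the departing list.
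Thus corrupted, spurious, and discarded packets all count.
The \emph{error rate} is the upper limit of the expected number of errors per slot.
In keeping with Little's law, the \emph{mean delay} is
\begin{equation*}
\frac1\lambda\limsup_{t\to\infty}\frac1t\sum_{n=1}^t\E[Q_n].
\end{equation*}
Its infimum over schemes with error rate at most $\eta$ is denoted by $D_{\mathrm{full}}(\eta)$ under full feedback and by $D_N(\eta)$ under $N$-slot feedback.

\section{Reference Queue and Main Results}

Consider a server that receives work $A_n$ and offers service $S_n$.
Its workload starts from $W_0=0$ and obeys
\begin{equation*}
W_n=\big(W_{n-1}+(A_n-A_{n-1})-(S_n-S_{n-1})\big)^+ .
\end{equation*}
Service is negative in a slot where the channel flips its input.
The work completed by slot $t$ is
\begin{equation}\label{eq:Phi}
\Phi_t=A_t-W_t=\min_{0\le k\le t}\,(A_k+S_t-S_k).
\end{equation}
The number of packets in this \emph{reference queue} is
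\begin{equation*}
Q_t^*=\#\{j\le P_t: G_j>\Phi_t\}.
\end{equation*}
Every packet has work at least one.
A difference of $x$ in completed work therefore amounts to at most $\lceil x\rceil$ packets.

\begin{thm}\label{thm:path}
Let the arrival counts be arbitrary, let $T\ge2$, and let $L=\lceil\log T\rceil$.

(a) For every scheme with full feedback, the probability that the run is correct and that $Q_n<Q_n^*-5L$ for some $n\le T$ is $O(T^{-2})$.

(b) There is a scheme with full feedback for which, with probability $1-O(T^{-2})$, the run is correct and $Q_n\le Q_n^*+O(L)$ for all $n\le T$.

(c) For every $N\ge1$, there is a scheme with $N$-slot feedback for which, with probability $1-O(T^{-2})$, the run is correct and $Q_n\le Q_n^*+O(N^2L^3)$ for all $n\le T$.

The schemes in (b) and (c) do not depend on the law of the arrival counts.
\end{thm}

In particular, the overflow probability $\Pr(Q_n>\tau)$, which is the criterion of~\cite{HPC}, is determined up to a shift of $\tau$ and up to the failure probabilities above.
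One scheme serves every threshold and every load.

\begin{thm}\label{thm:delay}
For Markov-modulated Poisson arrivals, there are positive constants $\delta_0,\kappa_0,\kappa_1$ with the following property.
Let $0<\delta\le\delta_0$, $0<\eta\le\delta^4$, and $N\ge1$, and put
\begin{equation*}
D^*=\frac{\sigma^2+V}{2C\delta}.
\end{equation*}
Then
\begin{gather*}
\kappa_0\log\frac1\eta-\kappa_1\log\frac1\delta\le D_{\mathrm{full}}(\eta)-D^*\le\kappa_1\log\frac1\eta,\\
D_{\mathrm{full}}(\eta)\le D_N(\eta)\le D^*+\kappa_1N^2\log^3\frac N\eta .
\end{gather*}
\end{thm}

For example, take $\eta=\delta^4$ and $N\le\delta^{-0.49}$.
Then $D_N(\eta)/D^*\to1$ as $\delta\to0$, even though the feedback rate may vanish.
When $\eta$ lies below a sufficiently high power of $\delta$, the difference $D_{\mathrm{full}}(\eta)-D^*$ is positive and has exact order $\log(1/\eta)$.

Theorem~\ref{thm:path} is proved in Sections~\ref{sec:converse} and~\ref{sec:coding}, and Theorem~\ref{thm:delay} in Section~\ref{sec:errors}.
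We first collect the properties of the reference queue that the latter proof needs.

\begin{proposition}\label{prop:queue}
For Markov-modulated Poisson arrivals and small $\delta>0$, the following hold.

(a) $\E[Q_t^*]\le\lambda D^*+O(\log\frac1\delta)$ for all $t$, and $\liminf_t\E[Q_t^*]\ge\lambda D^*-O(\log\frac1\delta)$.

(b) $\E[(Q_t^*)^3]^{1/3}=O(\frac1\delta\log\frac1\delta)$ for all $t$.

(c) For each $t$, with probability $1-O(\delta^2)$, the minimum in \eqref{eq:Phi} is attained at some $k\ge t-\delta^{-5/2}$.
\end{proposition}
\begin{IEEEproof}
Apply the decomposition of Lemma~\ref{lem:channel} to the traffic as well.
This gives
\begin{equation*}
A_t-S_t=\textstyle\sum_{n=1}^t(\xi_n-\delta)+O(1),
\end{equation*}
where the $\xi_n$ are stationary martingale differences of variance $\sigma^2+V$.
They are bounded below, and they have uniformly bounded conditional exponential moments near the origin.
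For a small constant $c>0$, Chernoff's bound gives
\begin{equation*}
\Pr\Big(\textstyle\sum_{n=k+1}^t(\xi_n-\delta)\ge y\Big)\le e^{-c\delta y-c\delta^2(t-k)/2}.
\end{equation*}
Summing over $k$ yields $\Pr(W_t\ge y)=O(\delta^{-2}e^{-c\delta y})$.
Since $Q_t^*\le W_t+1$, this proves (b).
A minimizer $k$ in \eqref{eq:Phi} satisfies $A_t-A_k\ge S_t-S_k$.
Summing the same bound over $k<t-\delta^{-5/2}$, with $y=-O(1)$, proves (c).

For the mean workload we use Kingman's argument~\cite{Kingman}.
The stationary process $W_t'=\sup_{-\infty<k\le t}\sum_{n=k+1}^t(\xi_n-\delta)$ has finite moments and satisfies
\begin{equation*}
W_t'-\psi_t=W_{t-1}'+\xi_t-\delta,
\end{equation*}
where $0\le\psi_t=O(1)$ and $\psi_tW_t'=0$.
Taking means gives $\E[\psi_t]=\delta$, so $\E[\psi_t^2]=O(\delta)$.
Squaring and taking means gives $2\delta\E[W_t']=\sigma^2+V+\delta^2-\E[\psi_t^2]$.
Now $W_t$ differs by $O(1)$ from the same supremum restricted to $k\ge0$, whose mean increases with $t$ to $\E[W_0']$.
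Hence $\E[W_t]\le(\sigma^2+V)/(2\delta)+O(1)$, and the reverse inequality holds up to $O(1)$ for large $t$.
Because $\lambda H=C-\delta$, part (a) will follow from
\begin{equation}\label{eq:wald}
H\,\E[Q_t^*]=\E[W_t]+O(\log(1/\delta)).
\end{equation}

Let $t_j$ be the arrival slot of packet $j$, and let $\chi_j$ indicate that
\begin{equation*}
t_j\le t\quad\text{and}\quad G_{j-1}>\min_{0\le k<t_j}(A_k+S_t-S_k).
\end{equation*}
This event is independent of $w_j$, so $\E[\sum_j\chi_jw_j]=H\,\E[\sum_j\chi_j]$.
Put $\Delta=\bar S_t-S_t$, whose mean is $O(1)$ by Azuma's inequality.
Consider a packet with $t_j\le t$.
If $G_{j-1}\le\Phi_t$, then $\chi_j=0$.
If $G_{j-1}>\Phi_t+\Delta$, then no $k\ge t_j$ can attain the minimum in \eqref{eq:Phi}, and $\chi_j=1$.
Since $\Phi_t+\Delta\ge0$, it follows that
\begin{align*}
Q_t^*-\Delta-2&\le\textstyle\sum_j\chi_j\le Q_t^*,\\
W_t-\Delta-w^\circ&\le\textstyle\sum_j\chi_jw_j\le W_t,
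\end{align*}
where $w^\circ$ is the largest work among the last $\lfloor W_t\rfloor+1$ arrivals.
Let $w^{(i)}$ be the work of the $i$th most recent arrival.
For any constant $\kappa>0$,
\begin{equation*}
w^\circ\le\kappa\log(W_t+1)+\textstyle\sum_i(w^{(i)}-\kappa\log i)^+ .
\end{equation*}
Work has an exponential tail, so the sum has mean $O(1)$ when $\kappa$ is large.
Jensen's inequality gives $\E[w^\circ]=O(\log(1/\delta))$, which proves \eqref{eq:wald}.
\end{IEEEproof}

\section{Limits of Arbitrary Codes}
\label{sec:converse}

Fix a scheme with full feedback.
Let $\mathcal G_k$ be generated by the shared randomness, all past and future arrival counts, and the packets, noise, and observations through slot $k$.
Let $\mathcal O_t$ be generated by the observations through slot $t$.
Write $\mathbf v_{k,j}$ for the list of packets numbered $P_k+1,\ldots,P_k+j$, and $\omega_{k,j}$ for their total work.

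\begin{lemma}\label{lem:converse}
Fix $k\le t$ and $j\ge0$.
Let $q$ be a probability mass function on lists of $j$ packets that is determined by $\mathcal G_k$ and $\mathcal O_t$.
For every $x$,
\begin{equation*}
\Pr\big(q(\mathbf v_{k,j})\ge\tfrac12,\ \omega_{k,j}>S_t-S_k+x\big)\le2^{1-x}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Multiplying the probability measure by $2^{-(S_t-S_k)}$ replaces $Z_{k+1},\ldots,Z_t$ by independent fair bits.
Under the new measure, and given $\mathcal G_k$, the observations in these slots are independent of $\mathbf v_{k,j}$.
Each list retains its probability, which is two to the power of minus its work.
Summing over lists gives
\begin{equation*}
\E\big[q(\mathbf v_{k,j})\,2^{\omega_{k,j}-(S_t-S_k)}\big]=1 .
\end{equation*}
The claim follows from Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:path}(a)]
Let $q$ be the point mass on entries $P_k+1,\ldots,P_k+j$ of the list delivered by slot $t$, and let it be arbitrary if that list is too short.
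Apply the lemma with $x=5L$ to all $0\le k\le t\le T$ and all $j\le j_0=T+5L+1$.
Typically, none of these $O(T^3)$ events occurs.

Suppose also that the run is correct.
Let $j$ count the packets delivered by slot $t$ whose numbers exceed $P_k$.
We cannot have $j\ge j_0$, because $\omega_{k,j_0}\ge j_0>S_t-S_k+5L$.
Hence the work delivered by slot $t$ is at most $A_k+\omega_{k,j}\le A_k+S_t-S_k+5L$.
Minimizing over $k$ bounds it by $\Phi_t+5L$, and so $Q_t\ge Q_t^*-5L$.
\end{IEEEproof}

\section{Coding Schemes}
\label{sec:coding}

Throughout this section, $\gamma=2^{-3L}$.
We may assume that $T$ exceeds a large constant, since the probability bounds in Theorem~\ref{thm:path} are otherwise vacuous.

\subsection{Arithmetic Coding with Posterior Matching}

We first build a \emph{pipe}, which uses full feedback to carry symbols from a general source.
Each symbol comes with a \emph{model}, a probability mass function on a finite alphabet whose values are at least $\gamma$.
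The \emph{cost} of a symbol is minus the logarithm of its model probability.
The symbols need not be distributed according to their models.

The transmitter keeps an interval $I$, initially $[0,1)$.
To \emph{read} a symbol, it splits $I$ in proportion to the model and selects the piece belonging to the symbol.
It then trims a fraction $\gamma$ from each end of that piece.
Unused regions of this kind are a known way to limit the delay of arithmetic coding~\cite{SMFZ}.
In slot $k$, the transmitter reads symbols as long as $-\log|I|<\bar S_{k-1}+3L$.
It knows $\bar S_{k-1}$ from the feedback.
Each symbol adds at most $4L$ to $-\log|I|$, so after reading in slot $k$,
\begin{equation}\label{eq:read}
\bar S_{k-1}+3L\le-\log|I|\le\bar S_{k-1}+7L .
\end{equation}

We allow the source to react to the receiver.
To make this precise, define \emph{ideal operation with lag $d$}.
At the end of slot $k+d$, the receiver is handed $Z_1,\ldots,Z_k$ and the symbols read through slot $k$.
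We impose two conditions on the source.
First, in ideal operation, its symbols and models are determined by the noise, the states, the traffic, and its own shared randomness.
They do not depend on the channel inputs of the pipe.
Second, the receiver can tell the model of a symbol from the preceding symbols and the slot in which it is read.

\begin{lemma}\label{lem:pipe}
There are a lag $d=O(L)$ and a full-feedback code such that, for every such source, the following hold typically within the horizon $T$.
The receiver computes exactly what it would be handed in ideal operation, and every $d$ consecutive slots include a read.
\end{lemma}
\begin{IEEEproof}
Let $\phi$ be the midpoint of the final interval in ideal operation.
Let $\Lambda$ be a fresh shared variable, uniform on $[0,1)$, and put $\theta=\phi+\Lambda\bmod1$.
By the first condition, $\theta$ is uniform and independent of the channel.
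We first let the transmitter know $\theta$, and we remove this assumption at the end.

\emph{The code.}
In slot $k$, the transmitter sends $1$ if $\theta\ge m_k$ and $0$ otherwise.
The threshold $m_k$ is a function of earlier observations, chosen so that $Y_k$ is conditionally uniform.
For an informed receiver, the posterior median has this property for either value of $U_k$.
For an uninformed receiver, the conditional probability of $Y_k=1$ decreases continuously from above $1/2$ to below $1/2$ as the threshold moves from $0$ to $1$.
So a suitable threshold exists in both cases.

Let $f_k$ and $F_k$ be the posterior density and distribution function of $\theta$ after slot $k$.
Together with the observations, a candidate point $y$ determines a noise sequence $z_1(y),z_2(y),\ldots$.
Bayes' rule gives
\begin{equation}\label{eq:bayes}
f_k(y)=2^kp\big(z_1(y),\ldots,z_k(y)\big),
\end{equation}
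and in particular $f_k(\theta)=2^{S_k}$.

\emph{The thresholds avoid $\theta$.}
Given the observations, $F_{k-1}(\theta)$ is uniform.
Typically, therefore, $\gamma<\theta<1-\gamma$ and $|F_{k-1}(\theta)-F_{k-1}(m_k)|>\gamma$ for all $k\le T+1$.
Put
\begin{equation*}
J_k=\big[\theta-\gamma2^{-\bar S_k},\ \theta+\gamma2^{-\bar S_k}\big].
\end{equation*}
We claim that none of $m_1,\ldots,m_{k+1}$ lies in $J_k$.
Suppose that $m_1,\ldots,m_j$ lie outside it, where $0\le j\le k$.
Then $f_j=2^{S_j}$ throughout $J_k$.
Thus $F_j$ stays within $\gamma$ of $F_j(\theta)$ on $J_k$, and $m_{j+1}$ lies outside as well.
The claim follows by induction.

\emph{The receiver finds a point of $J_k$.}
After slot $k$, divide $[0,1]$ into $2^{(a+3)L}$ cells of equal posterior probability.
By \eqref{eq:growth}, each half of $J_k$ has posterior probability $\gamma2^{S_k-\bar S_k}\ge2^{-(a+3)L}$.
The cell containing $\theta$ therefore lies in $J_k$.

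Fix a cell boundary $y$ and a slot $j>k$.
Given earlier observations, and $U_j$ if it is observed, $F_j(y)$ takes the values $F_{j-1}(y)\pm\Delta$ with equal probabilities, for some $\Delta\ge0$.
On at least one side of $y$, all candidates send the same input.
By \eqref{eq:bayes},
\begin{equation*}
\Delta\ge(1-2\varepsilon_\bad)\min\{F_{j-1}(y),1-F_{j-1}(y)\}.
\end{equation*}
Consequently, in each slot the mean of $\min\{F_j(y),1-F_j(y)\}^{1/2}$ is multiplied by at most
\begin{equation*}
\zeta=\tfrac12\big(\sqrt{2\varepsilon_\bad}+\sqrt{2(1-\varepsilon_\bad)}\big)<1 .
\end{equation*}
Estimates of this type are familiar from noisy bisection~\cite{WFH}.
The conditional probability that $y$ lies strictly between $\theta$ and the median of $F_j$ is at most $\min\{F_j(y),1-F_j(y)\}$.
The unconditional probability is thus at most $\zeta^{j-k}$.
A union bound over $k$ and $y$ gives a lag $d_1=O(L)$ such that, typically, the median of $F_{k+d_1}$ lies in $J_k$ for every $k\le T-d_1$.

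\emph{Decoding.}
By \eqref{eq:growth}, there is $d_2=O(L)$ with $\bar S_{k+d_2}>\bar S_{k-1}+7L$ whenever $k+d_2\le T$.
In view of \eqref{eq:read}, some symbol is read in slots $k+1,\ldots,k+d_2+1$.
Put $d=d_1+d_2+1$.
By slot $k+d$, the receiver has a point of $J_{k+d_2}$.
This point reveals the inputs through slot $k$, and hence the noise.

Subtracting $\Lambda$ modulo one gives a point within $\gamma2^{-\bar S_{k-1}-7L}$ of $\phi$.
By \eqref{eq:read} and the trimming, it lies in the untrimmed piece of every symbol read through slot $k$.
The receiver recovers these symbols in order.
The noise and the earlier symbols determine when the next symbol was read, and hence its model.
The point then identifies the symbol.

\emph{Causality.}
In slot $k$, the actual transmitter uses the midpoint of its current interval in place of $\phi$.
By \eqref{eq:read}, the shifted midpoint lies in $J_{k-1}$, so it produces the same input as $\theta$.
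By induction over slots, actual and ideal operation agree on the typical events above.
\end{IEEEproof}

\subsection{Framing and Full Feedback}

Write each packet as a sequence of \emph{data symbols}.
A data symbol consists of a payload bit and a flag that says whether this bit is the last one.
Give it work $-\log(\rho/2)$ if it is last and $-\log((1-\rho)/2)$ otherwise.
These values add up to the work of the packet.

The \emph{stream} supplies the oldest unread data symbol, or an \emph{idle symbol} if there is none.
Its model gives probability $\gamma$ to the idle symbol, and probability $(1-\gamma)2^{-x}$ to a data symbol of work $x$.
The receiver delivers a packet once it has decoded the stream through the last symbol of that packet.
Let $R_t$ be the total cost of the stream symbols read through slot $t$.

\begin{lemma}\label{lem:backlog}
Let $F\ge1$.
Suppose that $R_T=O(T)$, that the stream is decoded correctly within $O(F)$ slots of being read, and that
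\begin{equation}\label{eq:service}
R_t-R_k\ge S_t-S_k-O(F),\qquad0\le k\le t\le T .
\end{equation}
Then the run is correct and $Q_t\le Q_t^*+O(F)$ for all $t\le T$.
\end{lemma}
\begin{IEEEproof}
Each stream symbol costs at least one, so $O(T)$ of them are read.
In total, the cost of the data symbols exceeds their work by $O(\gamma T)=O(1)$.
Let $k\le t$ be the last slot in which an idle symbol is read, with $k=0$ if there is none.
All of the work $A_k$ has been read by then, and only data symbols are read in slots $k+1,\ldots,t$.
The work read through slot $t$ is therefore at least
\begin{equation*}
A_k+R_t-R_k-O(1)\ge\Phi_t-O(F).
\end{equation*}
Since $\Phi_{t+1}\le\Phi_t+1$, the work decoded by slot $t$ is also at least $\Phi_t-O(F)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:path}(b)]
Feed the stream to the pipe.
Trimming contributes $O(\gamma T)$ to $-\log|I|$.
By \eqref{eq:read} and \eqref{eq:growth}, typically $R_t=S_t+O(L)$ for all $t\le T$.
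Lemmas~\ref{lem:pipe} and~\ref{lem:backlog}, with $F=L$, complete the proof.
\end{IEEEproof}

\subsection{Random Coding with One Feedback Bit per Block}

We now run the pipe only in slots $1,\,3N+1,\,6N+1,\ldots$, which we call \emph{pipe slots}.
They form a Gilbert-Elliott channel with its own information density $S_j'$ and capacity $C'$.
By Lemma~\ref{lem:channel}, the lag $d=O(L)$, counted in pipe slots, is uniform in $N$.
Three feedback bits are available between consecutive pipe slots.
One reports the output in the pipe slot, one reports its state if the receiver is informed, and one is spare.
The remaining slots are called \emph{open slots}.

For a large constant $\kappa$, put
\begin{equation*}
u=3L+2d,\qquad r=\lceil\kappa NL^2\rceil,\qquad F=3Nru .
\end{equation*}
Then $F=O(N^2L^3)$.
If $F>T$, the scheme that delivers nothing satisfies Theorem~\ref{thm:path}(c), because $\Phi_t\le t$.
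We therefore assume that $F\le T$.
Time is divided into \emph{frames} of $F$ slots, each with $ru$ pipe slots and $F'=F-ru$ open slots.

Let $\mathbf z_b$ and $\mathbf z_b'$ be the noise in the open slots and in the pipe slots of frame $b$.
Define
\begin{equation*}
p_b(\cdot)=p(\mathbf z_b=\cdot\,|\,\mathbf z_1,\ldots,\mathbf z_{b-1},\mathbf z_1',\ldots,\mathbf z_{b+1}'),
\end{equation*}
and put $s_b=F'+\log p_b(\mathbf z_b)$.
The next lemma shows that splitting the slots in this way loses no information, in spite of the channel memory.

\begin{lemma}\label{lem:split}
For $b\le T/F$,
\begin{equation*}
s_1+\cdots+s_b+S'_{bru}=S_{bF}+O(1).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Expand $\log p(\mathbf z_1,\ldots,\mathbf z_b,\mathbf z_1',\ldots,\mathbf z_{b+1}')$ by the chain rule in the order $\mathbf z_1',\mathbf z_2',\mathbf z_1,\mathbf z_3',\mathbf z_2,\ldots$.
The term for $\mathbf z_j$ is $s_j-F'$.
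The term for $\mathbf z_j'$ involves open slots only through frame $j-2$.
By two uses of Lemma~\ref{lem:channel}(a), dropping those slots changes it by $O(\vartheta^F)$.
Since $F\ge L^3$, these changes sum to $O(1)$.
The expansion thus equals
\begin{equation*}
\textstyle\sum_{j\le b}(s_j-F')+\log p(\mathbf z_1',\ldots,\mathbf z_{b+1}')+O(1).
\end{equation*}
Now subtract from both sides the log-probability of $\mathbf z_{b+1}'$ given all the noise in frames $1,\ldots,b$.
By Lemma~\ref{lem:channel}(a) with $k=t$, it equals $\log p(\mathbf z_{b+1}'|\mathbf z_1',\ldots,\mathbf z_b')+O(1)$.
Adding $bF$ gives the claim.
\end{IEEEproof}

Apply \eqref{eq:conc} to both channels.
With $\bar s=FC-ruC'$, the lemma shows that typically
\begin{equation}\label{eq:sb}
|s_b-\bar s|\le c\sqrt{FL}\qquad\text{for all }b\le T/F,
\end{equation}
where the constant $c$ does not depend on $\kappa$.
Subadditivity of entropy gives $\bar s\ge0$.
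Put $m=\bar s+c\sqrt{FL}+L$.

\subsubsection{Open slots}
At the start of frame $b$, the transmitter reads stream symbols until their total cost first reaches $m$.
The resulting string is the \emph{phrase} $v_b$.
Write $|v|$ for the cost of a possible phrase $v$.
The possible phrases form a finite, complete, prefix-free set.
Hence
\begin{equation*}
m\le|v|\le m+3L,\qquad\textstyle\sum_v2^{-|v|}=1 .
\end{equation*}
For each frame, the shared randomness assigns to each phrase a codeword $\mathbf x_b(v)$ of $F'$ bits and a \emph{label} of $r$ bits.
All of these bits are independent and uniform.
The open slots carry $\mathbf x_b(v_b)$, and the receiver sees $\mathbf y_b=\mathbf x_b(v_b)\oplus\mathbf z_b$.

Phrase $v_b$ is decoded during frame $b+3$.
When that frame begins, the receiver has decoded the earlier phrases, and so it knows $\mathbf z_1,\ldots,\mathbf z_{b-1}$.
From the pipe it knows $\mathbf z_1',\ldots,\mathbf z_{b+1}'$.
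It forms the weights
\begin{equation*}
\mu_b(v)=\frac{2^{F'-|v|}\,p_b(\mathbf y_b\oplus\mathbf x_b(v))}{\Xi_b},
\end{equation*}
where $\Xi_b$ makes them sum to one.
For the true phrase,
\begin{equation}\label{eq:missing}
-\log\mu_b(v_b)=|v_b|-s_b+\log\Xi_b .
\end{equation}

\subsubsection{Pipe slots}
The pipe slots of frame $b+3$ are grouped into $r$ rounds of $u$ slots.
Round $i$ conveys bit $i$ of the label of $v_b$.
The receiver computes the law of this bit under $\mu_b$, given the preceding label bits.
It rounds the smaller probability up to a positive multiple of $\gamma$ and adjusts the other one.
Each probability then retains at least a fraction $1-2\gamma$ of its value.
The receiver sends this model in the first $3L$ spare feedback bits of the round.

The next symbol read by the pipe is the label bit, with this model.
By Lemma~\ref{lem:pipe}, it is read within $d$ pipe slots and decoded within $d$ more, so the round ends on time.
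All other symbols read by the pipe come from the stream.

After the last round, the receiver selects a phrase of largest weight among those with the received label.
It knows the slot in which each pipe symbol was read, so it can merge the phrases and the pipe symbols into the original stream.
In the first slot of a frame, the phrase is read first.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:path}(c)]
We analyze ideal operation, in which the receiver is also handed $v_b$ at the end of frame $b+3$.
The weights, the models, and the symbols then do not involve the inputs in the pipe slots.
The receiver knows the model of each label bit because it chose that model.
Thus Lemma~\ref{lem:pipe} applies.

\emph{The normalizing factors.}
Condition on the traffic and on a channel realization that satisfies \eqref{eq:sb}.
Condition also on the codewords and labels of the frames before $b$.
These determine $v_b$.
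The true phrase contributes $2^{s_b-|v_b|}\le2^{-L}$ to $\Xi_b$.
For any other phrase $v$, the word $\mathbf y_b\oplus\mathbf x_b(v)$ is uniform, so its contribution has mean $2^{-|v|}$.
The conditional mean of $\Xi_b$ is therefore at most $1+1/T$.
It follows that the product of the $\Xi_b$ over any range of frames has mean at most $e$.
By Markov's inequality and a union bound, typically
\begin{equation}\label{eq:Xi}
\textstyle\sum_{b=b_1}^{b_2}\log\Xi_b\le4L\qquad\text{for all }b_1\le b_2\le T/F .
\end{equation}

\emph{Correct decoding.}
By \eqref{eq:sb}, \eqref{eq:missing}, and \eqref{eq:Xi},
\begin{equation*}
-\log\mu_b(v_b)\le2c\sqrt{FL}+8L\le r-3L .
\end{equation*}
The last inequality holds for large $\kappa$, because $FL=O(NL^2r)=O(r^2/\kappa)$.
At most $2^{r-3L}$ phrases thus have weight $\mu_b(v_b)$ or more.
The labels of frame $b$ are independent of $\mu_b$ and $v_b$.
The probability that one of these competitors shares the label of $v_b$ is therefore at most $2^{-3L}$.
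Typically, every phrase is decoded correctly, and actual operation agrees with ideal operation.
Every stream symbol is then decoded within $4F$ slots.

\emph{Service.}
Let $h_b$ be the total cost of the label bits of $v_b$.
Before rounding, their model probabilities multiply to the total weight of the phrases with that label.
This weight is at least $\mu_b(v_b)$.
By \eqref{eq:missing},
\begin{equation}\label{eq:net}
|v_b|-h_b\ge s_b-\log\Xi_b-O(r\gamma).
\end{equation}

Fix $k\le t\le T$, and let $\Delta'$ be the increase of $S'$ over the pipe slots in $(k,t]$.
By \eqref{eq:read} and \eqref{eq:growth}, the symbols read by the pipe in this period cost $\Delta'+O(L)$.
Let $\mathcal B$ be the set of $b$ for which frames $b,\ldots,b+3$ lie in $(k,t]$.
The label bits read in this period belong to the frames in $\mathcal B$ and to $O(1)$ other frames.
Those of any one frame cost at most $3Lr\le F$.
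Using \eqref{eq:net}, \eqref{eq:Xi}, and Lemma~\ref{lem:split}, we obtain
\begin{align*}
R_t-R_k&\ge\Delta'+\textstyle\sum_{b\in\mathcal B}(|v_b|-h_b)-O(F)\\
&\ge\Delta'+\textstyle\sum_{b\in\mathcal B}s_b-O(F)\\
&\ge S_t-S_k-O(F).
\end{align*}
Each phrase costs $O(F)$, so $R_T=O(T)$.
Lemma~\ref{lem:backlog} completes the proof.
\end{IEEEproof}

\section{Undetected Errors and Mean Delay}
\label{sec:errors}

We now pass to an infinite horizon and prove Theorem~\ref{thm:delay}.
A transmitter with full feedback can compute the bits that the receiver would return, so $D_{\mathrm{full}}(\eta)\le D_N(\eta)$.
For small $\delta_0$, the rate $\lambda=(C-\delta)/H$ is bounded away from zero.

\subsection{Upper Bounds}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:delay}]
Let $T=N^3\lceil\eta^{-3}\rceil$, with $N=1$ under full feedback.
Restart the scheme of Theorem~\ref{thm:path} every $T$ slots with fresh shared randomness.
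In each slot, as many packets depart as are delivered, or all of them if fewer are present.
At the end of a period, the remaining packets depart and count as errors.
The receiver limits its deliveries to $O(T)$ per period, which does not affect typical runs.
By stationarity, all periods have the same law.

Put $B=L$ under full feedback and $B=N^2L^3$ otherwise.
By the Cauchy-Schwarz inequality, atypical runs contribute $O(1)$ to the expected backlog in any slot.
They also contribute $O(1)$ to the expected number of errors in a period.
Proposition~\ref{prop:queue}(a) then gives
\begin{equation*}
\E[Q_n]\le\lambda D^*+O(B+\log(1/\delta))=\lambda D^*+O(B).
\end{equation*}
The same bound applies to the number of packets discarded at the end of a period.
The error rate is thus $O((1/\delta+B)/T)=O(\eta^2)$, which is at most $\eta$ for small $\delta_0$.
Since $L=O(\log(N/\eta))$, both upper bounds follow.
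\end{IEEEproof}

\subsection{Lower Bound}

A single observation changes a posterior probability by a bounded factor.
A packet that is delivered with great confidence must therefore have been the likeliest candidate for some time.
This observation also underlies Burnashev's converse~\cite{Burnashev}.
It lets us apply Lemma~\ref{lem:converse} well before the delivery slot.

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:delay}]
Consider a scheme with full feedback and error rate at most $\eta$.
Put
\begin{equation*}
T=\lceil\delta^{-5/2}\rceil,\qquad s=\left\lfloor\frac{\log(\delta^4/\eta)}{2\log(1/\varepsilon_\good)}\right\rfloor\ge0 .
\end{equation*}
Fix $n\ge T+s$, and let $t=n-s$ and $k_0=t-T$.
Let $e_n$ be the probability of an error in slots $k_0+1,\ldots,n$.
The long-run average of $e_n$ is at most $(T+s)\eta$.

Let $\mathcal E$ be the event that the list delivered in these slots is not a prefix of the sequence of packets that had not departed by slot $k_0$, future packets included.
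Then $\Pr(\mathcal E)\le e_n$.
The probabilities $\Pr(\mathcal E|\mathcal G_k,\mathcal O_n)$ form a martingale in $k$.
By Doob's inequality, except with probability $2\varepsilon_\good^{-s}e_n$,
\begin{equation}\label{eq:doob}
\Pr(\mathcal E|\mathcal G_k,\mathcal O_n)\le\varepsilon_\good^s/2,\qquad k_0\le k\le t .
\end{equation}

Let $q_{k,j}$ be the conditional law of $\mathbf v_{k,j}$ given $\mathcal G_k$ and $\mathcal O_t$.
Call slot $n$ \emph{regular} if four conditions hold:
\begin{itemize}
\item There is no error in slots $k_0+1,\ldots,n$.
\item Inequality \eqref{eq:doob} holds.
\item The event of Lemma~\ref{lem:converse}, with $q=q_{k,j}$ and $x=5L$, fails for all $k_0\le k\le t$ and $j\le T+5L+1$.
\item The minimum in \eqref{eq:Phi} is attained at some $k\ge k_0$.
\end{itemize}
By Lemma~\ref{lem:converse} and Proposition~\ref{prop:queue}(c), slot $n$ is irregular with probability $\pi_n\le3\varepsilon_\good^{-s}e_n+O(\delta^2)$.
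Our choice of $s$ gives $\eta\le\delta^4\varepsilon_\good^{2s}$.
The long-run average of $\pi_n$ is therefore $O(\delta^{3/2})$.

Suppose that $n$ is regular, and fix $k_0\le k\le t$.
Let $j$ count the packets that have departed by slot $n$ and whose numbers exceed $P_k$.
By \eqref{eq:doob}, the lists other than the true $\mathbf v_{k,j}$ have total probability at most $\varepsilon_\good^s/2$ given $\mathcal G_k$ and $\mathcal O_n$.
Whatever the packets are, each output value has conditional probability between $\varepsilon_\good$ and one.
The law of any observed states does not depend on the packets.
By Bayes' rule, the same lists have total probability at most $1/2$ given $\mathcal G_k$ and $\mathcal O_t$.

Hence $q_{k,j}(\mathbf v_{k,j})\ge1/2$, and the same holds for every shorter prefix.
As in the proof of Theorem~\ref{thm:path}(a), the work that has departed by slot $n$ is at most $A_k+S_t-S_k+5L$.
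Minimizing over $k$ bounds it by $\Phi_t+5L$.
Thus, in a regular slot,
\begin{equation*}
Q_n\ge(P_n-P_t)+Q_t^*-5L .
\end{equation*}

The variable $P_n-P_t$ has mean $\lambda s$ and third moment $O(s^3)$.
H\"older's inequality and Proposition~\ref{prop:queue}(b) give
\begin{equation*}
\E[Q_n]\ge\lambda s+\E[Q_t^*]-5L-O\big(s+\tfrac1\delta\log\tfrac1\delta\big)\pi_n^{2/3}.
\end{equation*}
By concavity, the long-run average of $\pi_n^{2/3}$ is $O(\delta)$.
For small $\delta_0$, Proposition~\ref{prop:queue}(a) now shows that the mean delay is at least $D^*+s/2-O(\log(1/\delta))$.
Substituting the value of $s$ completes the proof.
\end{IEEEproof}

\section{Performance Comparison}

\subsection{Block Codes with Plain ARQ}

Plain ARQ sends $K$ bits in a codeword of length $N$.
It accepts or rejects each block on the basis of that block alone.
Let $P_{\mathrm c}$ and $P_{\mathrm{ue}}$ be the probabilities of accepting the right message and a wrong one, for a uniform message.
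The throughput is $KP_{\mathrm c}/N$ before any loss to headers or padding, and it must be at least $\lambda H=C-\delta$.
The usual dispersion argument~\cite{PPV,PPVge} shows what this requires.

\begin{proposition}
Consider block codes with $1\le K\le N$ such that $KP_{\mathrm c}/N\ge C-\delta$ and $P_{\mathrm{ue}}\to0$ as $\delta\to0$.
Then $N\delta^2\to\infty$.
\end{proposition}
\begin{IEEEproof}
Changing the message multiplies the probability of any observation by at least $\varepsilon_\good^N$.
Hence $P_{\mathrm{ue}}\ge\varepsilon_\good^NP_{\mathrm c}$.
Since $P_{\mathrm c}\ge C-\delta$, we get $N\to\infty$.
The proof of Lemma~\ref{lem:converse}, applied to the message, gives
\begin{equation*}
P_{\mathrm c}\le\Pr(S_N\ge K-\log N)+2/N .
\end{equation*}
The law of large numbers forces $K/N\le C+o(1)$, and therefore $P_{\mathrm c}\to1$.
By Lemma~\ref{lem:channel}(b) and the martingale central limit theorem, $(NC-K)/\sqrt N\to\infty$.
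The claim follows from $NC-K\le N\delta$.
\end{IEEEproof}

Under plain ARQ, a packet waits at least for the transmission of one block.
No choice of $N$ and $K$ thus gives a delay of order $\delta^{-2}$ or less.
With $\eta=\delta^4$ and any fixed feedback period, Theorem~\ref{thm:delay} gives order $\delta^{-1}$.

\subsection{The Effect of Channel Memory}

For an informed receiver, the constants in $D^*$ are explicit.
Let $\pi_\good=\alpha/(\alpha+\beta)$, $\pi_\bad=1-\pi_\good$, and $\nu(x)=x(1-x)\log^2((1-x)/x)$.
Summing the covariances of the increments of $S_n$ gives
\begin{align*}
C&=1-\pi_\good h(\varepsilon_\good)-\pi_\bad h(\varepsilon_\bad),\\
V&=\pi_\good\nu(\varepsilon_\good)+\pi_\bad\nu(\varepsilon_\bad)\\
&\quad+\pi_\good\pi_\bad\big(h(\varepsilon_\bad)-h(\varepsilon_\good)\big)^2\,\frac{2-\alpha-\beta}{\alpha+\beta}.
\end{align*}
For Poisson arrivals,
\begin{equation*}
\sigma^2=\lambda\Big(H^2+\big(1-\log(1-\rho)\big)^2\,\frac{1-\rho}{\rho^2}\Big).
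\end{equation*}
Traffic, noise, and fading thus contribute separate additive terms to the leading delay.

The voice example of~\cite{HPC} has $\alpha=0.3938$, $\beta=0.0202$, $\varepsilon_\good=0.0097$, $\varepsilon_\bad=0.3713$, and $1/\rho=88.55$.
These values give $C\approx0.879$, $V\approx0.549$, and $H\approx96.5$.
Near capacity, $\sigma^2\approx158$ and $D^*\approx90/\delta$ slots.
The randomness of the channel accounts for less than one percent of this term.
If $\alpha$ and $\beta$ are both divided by $1000$, the capacity is unchanged, but $V\approx171$ and $D^*\approx187/\delta$.
These figures describe the leading term only, since we have not evaluated the constants in the remainders.

\section{Conclusions}

For packets delivered in order over a Gilbert-Elliott channel with noiseless feedback, the best backlog follows a queue served by the information density.
One feedback bit per block of fixed length suffices to track this queue within a polylogarithmic number of packets.
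Near capacity, and for $\eta\le\delta^4$, this determines the minimum mean delay up to the remainders in Theorem~\ref{thm:delay}.
Framing, undetected errors, and the feedback budget affect only those remainders.

Several questions are left open.
We have not found the coefficient of $\log(1/\eta)$, and we do not know whether the factor $N^2$ is necessary.
The scheme for $N$-slot feedback searches an unstructured codebook, so an efficient version would require structured codes.

\end{document}
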